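# Explaining Graph Neural Networks from Connected Subgraphs without Phantom Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Myerson-Taylor index explains a graph neural network while evaluating it only on connected subgraphs. It also reports interactions among nodes that the model ignores. For a constant model, its positive scores on non-adjacent pairs trace exactly the induced cycles, which is enough to locate the planted motifs of two standard benchmarks. We ask whether such phantom interactions are the price of connected queries, and we answer for every connected graph and every order. An index of order $k$ that reads only connected subgraphs, scores nodes by their marginal effects, and is faithful to models of order $k$ exists if and only if every potential maximal clique with at most $k$ nodes is a clique. Order two is therefore always possible, and all orders are possible exactly on chordal graphs. If the index must also be monotone, orders above two are possible exactly on block graphs. Neither impossibility result assumes linearity. At order two we construct the Growth-Taylor index, which retains the Shapley-Taylor axioms, with symmetry taken relative to the graph. Each of its samples is faithful and makes the minimum possible number of queries.

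## 1. Introduction

A graph neural network (GNN) is often explained by evaluating it on subgraphs of its input and condensing the outputs into scores. Since predictions tend to rest on motifs, scores for groups of nodes are especially useful. The Shapley-Taylor index (Sundararajan et al., 2020) provides them, but it evaluates the model on disconnected subgraphs, which may be far from the training data.

Bui et al. (2024) avoid these evaluations by assigning to a disconnected subgraph the sum of the outputs on its components. The resulting Myerson-Taylor index drives their motif explainer, MAGE. The substitution has three side effects.

*First*, ignored nodes receive credit. On the path $a-b-c$, let the model output 1 when $a$ and $c$ are present and 0 otherwise. The model never uses $b$, yet the second-order index gives $1/3$ to each of the three pairs.

*Second*, motif scores need not match the model, even when the model is purely pairwise. In the same example, the motif $\{a,b\}$ scores $1/3$ although its output is 0.

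*Finally*, the graph alone can produce a convincing explanation. When MAGE is applied to a positive constant model, it returns a five-cycle or a grid planted on a tree exactly (Section 6).

Are these effects unavoidable once disconnected subgraphs are off limits? To our knowledge, this question has not been asked.

**Proposed work.** We determine when an index can use only connected subgraphs, avoid phantom interactions, and score motifs faithfully. For connected input graphs, the answer is as follows.

| Order | Such an index exists | A monotone one exists |
|---|---|---|
| $k\le2$ | always | always |
| a given $k\ge3$ | iff every potential maximal clique with at most $k$ nodes is a clique | iff $G$ is a block graph |
| every $k$ | iff $G$ is chordal | iff $G$ is a block graph |

Potential maximal cliques come from the theory of treewidth. Here they turn out to be the sets of nodes on which connected subgraphs show every pattern of presence, but never in one common context.

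At order two, the order that MAGE uses, we give an explicit replacement for the Myerson-Taylor index and a guarantee for the motif search. On the benchmark graphs just mentioned, order two is the highest possible.

## 2. Related Work

**Explainability for GNN models.** The closest work is Bui et al. (2024), whose restricted null player axiom takes the place of the usual dummy axiom. C-Shapley (Chen et al., 2019) and GStarX (Zhang et al., 2022) are structure-aware node scores. GraphSHAP-IQ (Muschalik et al., 2025) and TN-SHAP-G (Heidari and Rabusseau, 2026) address the computation of existing indices. Testing an explainer on an uninformative model is due to Adebayo et al. (2018), and Faber et al. (2021) discuss other pitfalls of planted ground truth.

**Cooperative game theory.** The restricted game is due to Myerson (1977). Our marginality and monotonicity axioms are interaction versions of those of Young (1985); see also Fujimoto et al. (2006). Exactness on low-order models is shared by Shapley-Taylor and Faith-Shap (Tsai et al., 2023). Uribarri and Matakos (2026) study its query cost when every coalition may be evaluated.

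At first order, averaging marginal contributions along chains of feasible coalitions is a known device (Bilbao and Edelman, 2000). Block graphs also govern the inheritance of convexity by Myerson's game (van den Nouweland and Borm, 1991). The first-order score of the component-counting game is, up to an affine change, attachment centrality (Skibski et al., 2019).

**Shattering.** Our proofs use the distinction between shattered and strongly shattered sets (Bollobás and Radcliffe, 1995; Bandelt et al., 2006) and its standard relation to monomial bases (Moran and Rashtchian, 2016). Kranakis et al. (1997) study the VC-dimension of connected sets. We are not aware of an earlier link between these notions and potential maximal cliques, or of an earlier classification of the kind above.

## 3. Preliminaries

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes. Let $\mathcal C$ consist of $\emptyset$ and all node sets that induce connected subgraphs. A *model* is a function $f:2^V\to\mathbb R$, where $f(T)$ is the output on the subgraph induced by $T$ and $f(\emptyset)$ is a baseline. We omit braces around small sets.

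For disjoint $S$ and $A$, define
$$\delta_Sf(A)=\sum_{W\subseteq S}(-1)^{|S\setminus W|}f(A\cup W).$$
A node $i$ is *null* if $\delta_if\equiv0$. The functions $u_R(T)=\mathbb 1[R\subseteq T]$ form a basis of all models, and
$$\delta_Su_R(A)=\mathbb 1[S\subseteq R\subseteq S\cup A].\tag{1}$$
A model has *order at most $k$* if it is a combination of the $u_R$ with $|R|\le k$.

An *index of order $k$*, where $1\le k\le n$, assigns to each model a number $I_S(f)$ for every $S$ with $1\le|S|\le k$. It need not be linear. The group attribution of $T$ is $\mathrm{GrAttr}_f(T)=\sum_{S\subseteq T}I_S(f)$.

**The Shapley-Taylor index** is $\Phi^k_S(f)=\delta_Sf(\emptyset)$ for $|S|<k$, and
$$\Phi^k_S(f)=\frac kn\sum_{A\subseteq V\setminus S}\binom{n-1}{|A|}^{-1}\delta_Sf(A)\qquad\text{for }|S|=k.$$

**The Myerson-Taylor index** is $\Psi^k(f)=\Phi^k(f|_E)$, where $f|_E(T)$ is the sum of $f$ over the components of $T$. Given a second-order index $I$ and $\tau\in[0,1]$, MAGE maximizes
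$$\sum_{l=1}^m\Big|\sum_{S\subseteq S_l}\big(\tau\max(I_S,0)+(1-\tau)\min(I_S,0)\big)\Big|\tag{2}$$
over disjoint $S_1,\dots,S_m\in\mathcal C$ with at most $M$ nodes in total.

**Graph classes.** A *hole* is an induced cycle of length at least four, and a *chordal* graph has none. A *block* is a maximal 2-connected subgraph or a bridge. In a *block graph*, every block is a clique. A *minimal triangulation* of $G$ is an edge-minimal chordal supergraph on $V$. A *potential maximal clique* (PMC) is a maximal clique of some minimal triangulation. It need not be a clique of $G$.

Call $S$ *linked* if any two of its nodes are joined by a path containing no other node of $S$. A component of $G-S$ is *full* if every node of $S$ has a neighbor in it. We use one published result.

**Theorem 3.1** (Bouchitté and Todinca, 2001). *A set $S$ is a PMC if and only if it is linked and $G-S$ has no full component.*

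## 4. Graph Explainer without Phantom Interactions

### 4.1 Growth-Taylor Interaction Index

A *growth order* $\pi$ numbers the nodes $1,\dots,n$ so that every $[j]=\{1,\dots,j\}$ is connected. A *random growth order* starts at a uniform node and repeatedly adds a uniform node among the unnumbered neighbors of the current set.

For $j\ge2$, the *parent* $p(j)$ is the earliest neighbor of $j$. Its *ancestors* are $p(j),p(p(j)),\dots,1$. Let $L_j$ list the nodes of $[j-1]$ as follows: first the ancestors of $j$, starting from the parent, and then the other nodes in increasing order. For $i<j$, let $T_{ij}$ be the set of nodes preceding $i$ in $L_j$.

**Definition 4.1** (Growth-Taylor index). For a growth order $\pi$, set
$$\Theta^\pi_j(f)=f(j)-f(\emptyset),\qquad\Theta^\pi_{ij}(f)=\delta_{ij}f(T_{ij}).$$
The Growth-Taylor index $\Theta$ is the expectation of $\Theta^\pi$ over a random growth order.

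On the path $a-b-c$, this gives $\Theta_{ac}=f(abc)-f(ab)-f(bc)+f(b)$. The two ends are compared with their connector held in place. In the example of Section 1, the pair $ac$ receives all the credit.

**Proposition 4.2.** *For every growth order $\pi$:*

1. *$\Theta^\pi$ reads exactly $1+n+\binom n2$ sets, all in $\mathcal C$.*
2. *Its entries sum to $f(V)-f(\emptyset)$.*
3. *If $f$ has order at most two, then $\mathrm{GrAttr}_f(T)=f(T)-f(\emptyset)$ for every $T$.*

### 4.2 Motif Search

The new index can be inserted into (2) without changing the solver. The search then has a guarantee in terms of the model's actual outputs.

**Proposition 4.3.** *Suppose that $f$ is uniformly within $\eta$ on $\mathcal C$ of a model of order at most two. Solve (2) with $\tau=1/2$ and any average of the indices $\Theta^\pi$. The solution maximizes $\sum_l|f(S_l)-f(\emptyset)|$ over feasible motifs up to an additive error of $4\eta(M^2+m)$.*

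The bound does not depend on $n$, and it holds for a single sample.

### 4.3 Complexity Analysis

If $|f|\le1$ on $\mathcal C$, every entry of $\Theta^\pi$ lies in $[-4,4]$. By Hoeffding's inequality, $\lceil32\varepsilon^{-2}\ln(n^2/\gamma)\rceil$ samples estimate all entries of $\Theta$ within $\varepsilon$, with probability at least $1-\gamma$. The cost of one sample is optimal in the following sense.

**Proposition 4.4.** *Consider a deterministic, possibly adaptive, procedure whose group attributions equal $f(T)-f(\emptyset)$ for all $T\in\mathcal C$ and all $f$ of order at most two. It makes at least $1+n+\binom n2$ queries in the worst case.*

## 5. Axiomatic Justification

We now turn to arbitrary orders and consider five requirements.

**Axiom 1** (Connected Queries, **CQ**). If $f=g$ on $\mathcal C$, then $I(f)=I(g)$.

**Axiom 2** (Marginality, **MG**). $I(0)=0$, and $\delta_if=\delta_ig$ implies $I_S(f)=I_S(g)$ for every $S\ni i$.

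MG excludes phantom interactions, since every set containing a null node must score zero. For a linear index, it says nothing more. A node that the GNN uses to pass messages is not null, so MG does not forbid crediting such connectors.

**Axiom 3** (Motif Fidelity, **MF**). If $f$ has order at most $k$, then $\mathrm{GrAttr}_f(T)=f(T)-f(\emptyset)$ for every $T\in\mathcal C$.

Bui et al. measure the error in this identity empirically. MF asks that it vanish on connected motifs when the model is no more complex than the explanation.

**Axiom 4** (Efficiency, **E**). $\sum_SI_S(f)=f(V)-f(\emptyset)$ for every $f$.

**Axiom 5** (Monotonicity, **MO**). If $\delta_Sf\ge\delta_Sg$ everywhere, then $I_S(f)\ge I_S(g)$.

An index is *symmetric* if it commutes with the automorphisms of $G$. Shapley-Taylor satisfies every axiom except CQ. Myerson-Taylor satisfies CQ, but the example of Section 1 violates MG, MF and MO.

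**Theorem 5.1** (Second order). *On every connected graph, $\Theta$ is linear and symmetric and satisfies CQ, MG, MF, E and MO. It also satisfies the dummy and interaction distribution axioms of Shapley-Taylor:*

- *if $\delta_if\equiv a$, then $\Theta_i(f)=a$ and $\Theta_{ij}(f)=0$ for all $j$;*
- *$\Theta_i(u_R)=0$ whenever $|R|\ge2$.*

*On a complete graph, $\Theta=\Phi^2$.*

Above order two, interaction distribution cannot be retained on non-complete graphs (Appendix B). With MF in its place, the following theorem gives the exact boundary.

**Theorem 5.2** (Existence). *For a connected graph $G$ and an order $k$, the following are equivalent.*

- *(a) Some index of order $k$ satisfies CQ, MG and MF.*
- *(b) Every PMC of $G$ with at most $k$ nodes is a clique.*
- *(c) Some linear, symmetric index of order $k$ satisfies CQ, MG, MF and E.*

*If symmetry is not required, the index in (c) can be chosen to read $O(n^k)$ sets for fixed $k$. If (b) fails, there is a $\{-1,1\}$-valued model $f$ of order at most $k$ such that every index satisfying CQ and MG has*
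$$\max_{T\in\mathcal C}\big|f(\emptyset)+\mathrm{GrAttr}_f(T)-f(T)\big|\ge1.$$

There is thus no middle ground. Either zero error is attainable, or on some model every admissible index does as badly as predicting zero.

The map $f\mapsto f|_E$ is one way to fill in a model on disconnected subgraphs. Theorem 5.2 tells us when some such map can leave ignored nodes ignored. Call a linear map $P$ on models a *null-preserving extension* if $Pf$ depends only on the restriction of $f$ to $\mathcal C$, agrees with $f$ on $\mathcal C$, and keeps every null node of $f$ null.

**Corollary 5.3.** *Condition (b) holds for every $k$ if and only if $G$ is chordal. A null-preserving extension exists if and only if $G$ is chordal, and it is then unique. If $G$ is $\kappa$-connected, (b) holds for all $k\le\kappa$.*

**Theorem 5.4** (Monotone indices). *For $k\le2$, every connected graph admits an index satisfying CQ, MG, MF and MO. For $k\ge3$, such an index exists if and only if $G$ is a block graph. Whenever it exists, it can be chosen linear, symmetric and efficient.*

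All proofs are in Appendix A.

## 6. Implications for Motif Benchmarks

The results of this section are exact calculations. We report no experiments.

**Proposition 6.1** (Constant model). *Let $f(T)=c>0$ for all nonempty $T$.*

1. *For non-adjacent $i$ and $j$, we have $\Psi^2_{ij}(f)\ge0$, with strict inequality if and only if they lie on a common hole.*
2. *Let $G$ consist of a tree and a connected motif $H$ joined by one edge. Solve (2) with $\Psi^2(f)$, $\tau=1$, $m=1$ and $M=|H|$. Every solution has $M$ nodes and contains every node that lies on a hole.*

By linearity, adding a constant to the outputs of any model adds a multiple of this pattern to its explanation.

**Planted motifs.** The node and edge counts that Bui et al. report for BA-2Motifs and BA-HouseGrid match the construction in part 2, and these parameter values are the ones they use. Every node of a five-cycle or a $3\times3$ grid lies on a hole, as do four of the five nodes of a house. The constant model therefore obtains node F1 equal to 1 on cycles and grids, and at least 0.8 on houses.

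With balanced classes, its mean F1 is at least 0.9 on both datasets. The reported values are 0.858 and 0.832 for a trained GCN, and 0.940 and 0.954 for a trained GIN. High accuracy on these datasets is thus not sufficient evidence that the index reflects the model. This conclusion concerns the index as defined. Subtracting a baseline $b$ from the outputs replaces $c$ by $c-b$.

Under $\Theta$, a constant model with $f(\emptyset)\le c$ has no positive pair score, and all connected sets of $M$ nodes tie in the same search.

**Higher orders.** Suppose that a node on a cycle has exactly two neighbors and that they are non-adjacent. These three nodes form a linked set with no full component, hence a PMC that is not a clique. This occurs for each planted motif above. It also occurs at any unsubstituted carbon of a benzene ring when hydrogens are omitted. On all these graphs, CQ, MG and MF are compatible at order two and at no higher order.

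## 7. Conclusion

Connected queries do not force phantom interactions at order two. At higher orders, the size of the smallest non-clique potential maximal clique marks the exact point at which faithful, marginal explanations cease to exist.

**Limitation and future work.** The models $u_{abc}$ and $u_{ac}$ agree on all connected subgraphs of the path $a-b-c$. Any index satisfying CQ and MG therefore gives $b$ zero credit under both, and $b$ enters a motif through the connectivity constraint instead. The Growth-Taylor index also gives up the coalitional fairness axiom of Bui et al., and we do not claim that it is unique. Its performance on trained networks remains to be tested. We leave open the optimal query count for $k\ge3$ and the complexity of deciding (b) when $k$ is part of the input.

## References

- Adebayo, J., Gilmer, J., Muelly, M., Goodfellow, I., Hardt, M., and Kim, B. Sanity checks for saliency maps. *NeurIPS*, 2018.
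- Bandelt, H.-J., Chepoi, V., Dress, A., and Koolen, J. Combinatorics of lopsided sets. *European J. Combin.*, 27, 2006.
- Bilbao, J. M. and Edelman, P. H. The Shapley value on convex geometries. *Discrete Appl. Math.*, 103, 2000.
- Bollobás, B. and Radcliffe, A. J. Defect Sauer results. *J. Combin. Theory A*, 72, 1995.
- Bouchitté, V. and Todinca, I. Treewidth and minimum fill-in: grouping the minimal separators. *SIAM J. Comput.*, 31, 2001.
- Bui, N., Nguyen, H. T., Nguyen, V. A., and Ying, R. Explaining graph neural networks via structure-aware interaction index. *ICML*, 2024.
- Chen, J., Song, L., Wainwright, M. J., and Jordan, M. I. L-Shapley and C-Shapley: efficient model interpretation for structured data. *ICLR*, 2019.
- Faber, L., Moghaddam, A. K., and Wattenhofer, R. When comparing to ground truth is wrong: on evaluating GNN explanation methods. *KDD*, 2021.
- Fujimoto, K., Kojadinovic, I., and Marichal, J.-L. Axiomatic characterizations of probabilistic and cardinal-probabilistic interaction indices. *Games Econ. Behav.*, 55, 2006.
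- Heidari, F. and Rabusseau, G. TN-SHAP-G: graph-structured tensor network surrogates for Shapley values and interactions. arXiv:2606.01540, 2026.
- Kranakis, E., Krizanc, D., Ruf, B., Urrutia, J., and Woeginger, G. The VC-dimension of set systems defined by graphs. *Discrete Appl. Math.*, 77, 1997.
- Moran, S. and Rashtchian, C. Shattered sets and the Hilbert function. *MFCS*, 2016.
- Muschalik, M., Fumagalli, F., et al. Exact computation of any-order Shapley interactions for graph neural networks. *ICLR*, 2025.
- Myerson, R. B. Graphs and cooperation in games. *Math. Oper. Res.*, 2, 1977.
- Skibski, O., Rahwan, T., Michalak, T. P., and Yokoo, M. Attachment centrality: measure for connectivity in networks. *Artif. Intell.*, 274, 2019.
- Sundararajan, M., Dhamdhere, K., and Agarwal, A. The Shapley Taylor interaction index. *ICML*, 2020.
- Tsai, C.-P., Yeh, C.-K., and Ravikumar, P. Faith-Shap: the faithful Shapley interaction index. *JMLR*, 24, 2023.
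- Uribarri, G. and Matakos, A. The price of exact Shapley values: lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.
- van den Nouweland, A. and Borm, P. On the convexity of communication games. *Int. J. Game Theory*, 19, 1991.
- Young, H. P. Monotonic solutions of cooperative games. *Int. J. Game Theory*, 14, 1985.
- Zhang, S., Liu, Y., Shah, N., and Sun, Y. GStarX: explaining graph neural networks with structure-aware cooperative games. *NeurIPS*, 2022.

## A. Proofs

### A.1 Observable Sets

A *base* of $S$ is a set $A\subseteq V\setminus S$ with $A\cup W\in\mathcal C$ for every $W\subseteq S$. Let $\mathcal B(S)$ be the family of bases, and call $S$ *observable* if it has one. In the language of shattering, $S$ is then strongly shattered by $\mathcal C$.

The empty set is a base exactly when $S$ is a clique. A nonempty $A\subseteq V\setminus S$ is a base exactly when it is connected and contains a neighbor of every node of $S$. Hence $S$ is observable if and only if it is a clique or $G-S$ has a full component. By Theorem 3.1,
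$$S\text{ is linked and not observable}\iff S\text{ is a PMC and not a clique}.\tag{3}$$

A base of $S$ is a base of each subset of $S$. Every set of at most two nodes is observable, because the interior of a shortest path is a base of its endpoints.

**Lemma A.1.** *If $S$ is linked, every $W\subseteq S$ equals $T\cap S$ for some $T\in\mathcal C$. If $S$ is not linked, $u_S$ agrees on $\mathcal C$ with a combination of the $u_R$ with $R\subsetneq S$.*

*Proof.* For the first claim, take $T=W$ if $|W|\le1$. Otherwise let $T$ be the union of the linking paths of all pairs in $W$.

For the second claim, choose $a,b\in S$ with no linking path. No connected set meets $S$ in exactly $\{a,b\}$, so $u_{ab}\prod_{c\in S\setminus ab}(1-u_c)$ vanishes on $\mathcal C$. Expanding the product proves the claim. ∎

**Lemma A.2.** *The functions $u_R$ with $R$ observable are linearly independent on $\mathcal C$.*

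*Proof.* Suppose that a nontrivial combination $h=\sum c_Ru_R$ of them vanishes on $\mathcal C$. Choose $R$ inclusion-maximal with $c_R\ne0$, and take $A\in\mathcal B(R)$. Then $\delta_Rh(A)=0$, whereas (1) gives $\delta_Rh(A)=c_R$. ∎

**Lemma A.3.** *If $I$ satisfies CQ and MG and $S$ is not observable, then $I_S\equiv0$.*

*Proof.* For each $A\subseteq V\setminus S$, choose $W_A\subseteq S$ with $A\cup W_A\notin\mathcal C$. The value $f(A\cup W_A)$ enters $\delta_Sf(A)$ with coefficient $\pm1$, and it enters no other $\delta_Sf(A')$. Changing these values gives a model $g$ with $g=f$ on $\mathcal C$ and $\delta_Sg\equiv0$. By CQ, $I_S(f)=I_S(g)$.

By (1) and induction on $|R|$, the expansion of $g$ contains no $u_R$ with $R\supseteq S$. We can therefore write $g=\sum_{i\in S}g_i$, where $i$ is null in $g_i$. By MG, subtracting $g_i$ from a model does not change $I_S$. Subtracting these terms one at a time gives $I_S(g)=I_S(0)=0$. ∎

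Let $\mathcal O$ be the family of nonempty observable sets with at most $k$ nodes.

**Lemma A.4.** *Assume condition (b) of Theorem 5.2. A linear index satisfying CQ also satisfies MF if $I_S(u_R)=\mathbb 1[S=R]$ for all $S$ and all $R\in\mathcal O\cup\{\emptyset\}$.*

*Proof.* By (3), every set of at most $k$ nodes is observable or not linked. Repeated use of Lemma A.1 shows that any $f$ of order at most $k$ agrees on $\mathcal C$ with some $f(\emptyset)+\sum_{R\in\mathcal O}c_Ru_R$. By CQ and linearity, $I_S(f)=c_S$ for $S\in\mathcal O$, and the other entries are zero. Summing over $S\subseteq T$ gives MF. ∎

### A.2 The Growth-Taylor Index

**Proof of Proposition 4.2.** Let $N_j$ be the set of ancestors of $j$. The nonempty prefixes of $L_j$ are the initial segments of the ancestor path and the sets $N_j\cup[i]$ with $1\le i<j$. Each is connected and contains $p(j)$. Thus $Q$ and $Q\cup j$ lie in $\mathcal C$ for every prefix $Q$ of $L_j$, including the empty one. These are exactly the sets that $\Theta^\pi$ reads.

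Let $\mathcal Q_j=\{Q\cup j:Q\text{ a prefix of }L_j\}$. This family has $j$ members, each with largest element $j$. We claim that every nonempty prefix $Q$ of $L_j$ belongs to some $\mathcal Q_l$.

- If $Q=N_j\cup[i]$ with $i\ge p(j)$, then $Q=[i]\in\mathcal Q_i$.
- Otherwise $Q\setminus p(j)$ is a prefix of $L_{p(j)}$, so $Q\in\mathcal Q_{p(j)}$.

The number of sets read is therefore $1+\sum_jj=1+n+\binom n2$.

For part 2, telescope along $L_j$:
$$\sum_{i<j}\delta_{ij}f(T_{ij})=\delta_jf([j-1])-\delta_jf(\emptyset).$$
Add $\Theta^\pi_j=\delta_jf(\emptyset)$ and sum over $j$.

For part 3, equation (1) gives $\Theta^\pi_S(u_R)=\mathbb 1[S=R]$ whenever $|R|\le2$. ∎

**Proof of Proposition 4.3.** Write $f=q+h$, where $q$ has order at most two and $|h|\le\eta$ on $\mathcal C$. Let $T\in\mathcal C$ have $t$ nodes. Proposition 4.2 gives
$$\big|\mathrm{GrAttr}_f(T)-f(T)+f(\emptyset)\big|\le|\mathrm{GrAttr}_h(T)|+2\eta\le2\eta t+4\eta\tbinom t2+2\eta=2\eta(t^2+1).$$
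At $\tau=1/2$, twice the objective (2) equals $\sum_l|\mathrm{GrAttr}_f(S_l)|$. For every feasible choice of motifs, this is within $2\eta(M^2+m)$ of $\sum_l|f(S_l)-f(\emptyset)|$. Comparing the maximizers of the two sums loses at most twice that amount. ∎

**Proof of Proposition 4.4.** Run the procedure on the zero model. If it makes fewer than $1+n+\binom n2$ queries, a dimension count gives a nonconstant model $q$ of order at most two that vanishes on all queried sets. The procedure returns the same scores for $q$ and for $0$. However, $q$ is nonconstant on $\mathcal C$ by Lemma A.2, so one of the two answers is wrong. ∎

**Proof of Theorem 5.1.** Each $\Theta^\pi_S(f)$ is the value of $\delta_Sf$ at a fixed set. This gives linearity, MG, MO and the dummy property. Interaction distribution follows from $\Theta_i(f)=\delta_if(\emptyset)$. Proposition 4.2 gives CQ, E and MF. These properties survive averaging, and the law of a random growth order is invariant under automorphisms.

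On a complete graph, the order is uniform and every parent is node 1, so $T_{ij}=[i-1]$. A given set $A$ disjoint from a pair is the set of nodes preceding both members with probability $\frac2n\binom{n-1}{|A|}^{-1}$. Hence $\Theta=\Phi^2$. ∎

### A.3 Existence at Higher Orders

**Proof of Theorem 5.2.** Clearly (c) implies (a).

*Failure of (b) implies the error bound, and hence failure of (a).* Let $\Omega$ be a non-clique PMC with $|\Omega|\le k$, and set $f(T)=(-1)^{|T\cap\Omega|}$. This model has order $|\Omega|$. Let $I$ satisfy CQ and MG.

Nodes outside $\Omega$ are null, so $I_S(f)=0$ unless $S\subseteq\Omega$. By (3) and Lemma A.3, $I_\Omega(f)=0$ as well. Thus $g=f(\emptyset)+\mathrm{GrAttr}_f$ is a combination of the $u_S$ with $S\subsetneq\Omega$. It follows that
$$\sum_{W\subseteq\Omega}(-1)^{|W|}\big(f(W)-g(W)\big)=2^{|\Omega|}.$$
Some $W$ therefore has $|f(W)-g(W)|\ge1$. Lemma A.1 supplies $T\in\mathcal C$ with $T\cap\Omega=W$. Both $f$ and $g$ take the same values at $T$ as at $W$.

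*(b) implies (c).* For each $S\in\mathcal O$, fix a base $A$ of $S$ and put $\lambda_S(f)=\delta_Sf(A)$. Define linear functionals, by decreasing $|S|$, through
$$J_S=\lambda_S-\sum_{R\in\mathcal O,\ R\supsetneq S}\lambda_S(u_R)\,J_R.$$
By (1) and induction, $J_S(u_R)=\mathbb 1[S=R]$ for all $R\in\mathcal O\cup\{\emptyset\}$. Each $J_S$ is a combination of the $\lambda_R$ with $R\supseteq S$. It therefore reads only sets in $\mathcal C$, and it vanishes whenever some node of $S$ is null. Put $J_S=0$ for $S\notin\mathcal O$.

To obtain efficiency, fix a growth order and let $\Pi f=\sum_{R\in\mathcal O}J_R(f)u_R$. Define
$$I_i(f)=J_i(f)+\delta_i(f-\Pi f)([i-1]),\qquad I_S=J_S\quad\text{for }|S|\ge2.$$
This index is linear, and we check the four axioms.

- **CQ.** It reads at most $2^k|\mathcal O|+n+1$ sets, all in $\mathcal C$.
- **MG.** If $i$ is null in $f$, then $J_R(f)=0$ for all $R\ni i$. So $i$ is null in $\Pi f$, and $I_S(f)=0$ for all $S\ni i$.
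- **E.** The correction terms telescope to $f(V)-f(\emptyset)-\sum_RJ_R(f)$.
- **MF.** If $f=u_R$ with $R\in\mathcal O\cup\{\emptyset\}$, then $f-\Pi f$ is constant and the corrections vanish. Lemma A.4 applies.

Averaging the conjugates of $I$ under the automorphism group preserves these properties and gives symmetry. ∎

**Proof of Corollary 5.3.** A chordal graph is its own only minimal triangulation, so its PMCs are cliques. Otherwise, a minimal triangulation has an added edge. Any of its maximal cliques containing that edge is a PMC that is not a clique of $G$.

If $P$ is a null-preserving extension, then $I_S(f)=\delta_S(Pf)(\emptyset)$ is a linear index of order $n$ satisfying CQ, MG and MF. Conversely, any such index gives the extension $Pf=f(\emptyset)+\sum_SI_S(f)u_S$. Theorem 5.2 now settles existence. By Lemma A.3, $Pf$ involves only observable $u_S$, so Lemma A.2 gives uniqueness.

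Finally, let $\Omega$ be a non-clique PMC. Two of its nodes are non-adjacent and linked, so $G-\Omega$ has a component $K$. As $K$ is not full, its neighbors form a proper subset of $\Omega$, and this subset separates $K$ from the rest of $\Omega$. In a $\kappa$-connected graph, this forces $|\Omega|>\kappa$. ∎

### A.4 Monotone Indices

**Lemma A.5.** *Let $G$ be a block graph and let $S$ be observable. Then $\mathcal B(S)$ has a least member $A_S$. Every other base $A$ contains a node $j$ with $A\setminus j\in\mathcal B(S\cup j)$.*

*Proof.* Let $c$ be an interior node of a shortest path from $x$ to $y$, and let $a,b$ be its neighbors on the path. If $a$ and $b$ were connected in $G-c$, the three nodes would lie on a cycle, hence in one block, and $a,b$ would be adjacent. This is impossible on a shortest path, so $c$ separates $x$ from $y$.

Every connected set containing $x$ and $y$ thus contains the whole path. Hence $\mathcal C$ is closed under intersection. So is $\mathcal B(S)$, which therefore has a least member.

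Let $A\ne A_S$ be a base. We first find a nonempty base $A'\subseteq A$. If $A_S\ne\emptyset$, take $A'=A_S$. Otherwise $S$ is a clique, and we take $A'=\{a\}$ for a node $a\in A$ adjacent to all of $S$.

Such a node clearly exists when $|S|\le1$. When $|S|\ge2$, join distinct $s,s'\in S$ by a path with nonempty interior in $A$. Together with the edge $ss'$, it forms a cycle inside the block containing $S$. That block is a clique, so any interior node serves as $a$.

If $A'=A$, then $A=\{a\}$ and $A_S=\emptyset$, and we take $j=a$. Otherwise grow $A'$ to $A$ by adding adjacent nodes one at a time, and let $j$ be the last node added. In both cases $A\setminus j$ and $A$ are bases of $S$. This means that $A\setminus j$ is a base of $S\cup j$. ∎

**Proof of Theorem 5.4.** For $k=1$, average $I_i(f)=\delta_if([i-1])$ over a random growth order. For $k=2$, use Theorem 5.1. Now let $k\ge3$.

*Necessity.* Suppose that $I$ satisfies CQ, MG, MF and MO, and that $G$ is not a block graph. Some block contains non-adjacent nodes $s,t$, and no single node separates them.

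By Theorem 5.2, condition (b) holds. By MF and Lemmas A.2 and A.3, the scores of a model of order at most $k$ are its coefficients in the unique expansion on $\mathcal C$ by observable $u_R$. In particular, $I_{st}(u_{st})=1$.

Consider $h=\sum_{c\ne s,t}u_{stc}$, which has order three. If $\{s,t,c\}$ is observable, then $u_{stc}$ is its own expansion. Otherwise this triple is not linked, by (b) and (3). The pair $s,t$ does have a path avoiding $c$, so the pair with no linking path is $s,c$ or $t,c$. Accordingly, $u_{stc}$ agrees on $\mathcal C$ with $u_{sc}$ or with $u_{tc}$. No term contributes to the coefficient of $u_{st}$, and so $I_{st}(h)=0$.

Obtain $h'$ from $h$ by adding 1 to its value on the disconnected set $\{s,t\}$. By CQ, $I_{st}(h')=0$. However, for every $A\subseteq V\setminus st$,
$$\delta_{st}h'(A)=|A|+\mathbb 1[A=\emptyset]\ge1=\delta_{st}u_{st}(A).$$
MO then gives $0\ge1$, a contradiction.

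*Sufficiency.* Let $G$ be a block graph. Start from the single term $f(V)=\delta_\emptyset f(V)$. Whenever a term $\delta_Sf(A)$ has $|S|<k$ and $A\ne A_S$, choose $j$ by Lemma A.5 and substitute
$$\delta_Sf(A)=\delta_Sf(A\setminus j)+\delta_{S\cup j}f(A\setminus j).$$
Both new terms are evaluated at bases. The process ends because each substitution replaces a term by two terms with smaller bases. Exactly one term has $S=\emptyset$, and it ends as $f(\emptyset)$.

For $S\ne\emptyset$, let $I_S(f)$ be the sum of the final terms involving $\delta_S$. Then $I_S(f)$ is a nonnegative combination of values of $\delta_Sf$ at bases of $S$, and only $A_S$ occurs when $|S|<k$. The index is linear and satisfies CQ, MG, MO and E.

For MF, take $R\in\mathcal O$ and $S\ne R$. By (1), $I_S(u_R)\ne0$ would require $S\subsetneq R$, hence $|S|<k$, and also $R\setminus S\subseteq A_S$. But any base of $R$ is a base of $S$ disjoint from $R$, and it contains $A_S$. So $A_S\cap R=\emptyset$, which is a contradiction.

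Thus $I_S(u_R)=0$ for all $S\ne R$, and efficiency gives $I_R(u_R)=1$. Also $I(u_\emptyset)=0$. Block graphs are chordal, so (b) holds and Lemma A.4 yields MF. Averaging over automorphisms gives symmetry. ∎

### A.5 The Constant Model

**Proof of Proposition 6.1.** By scaling, take $c=1$, so that $f|_E$ counts components. For $A\subseteq V\setminus ij$, let $d_i$ and $d_j$ count the components of $A$ adjacent to $i$ and to $j$. Let $r$ count those adjacent to both.

Adding $i$ changes the number of components by $1-d_i$, and likewise for $j$. Adding both changes it by $1-d_i-d_j+r$ if $ij\in E$ or $r\ge1$, and by $2-d_i-d_j$ otherwise. Hence
$$\delta_{ij}f|_E(A)=\begin{cases}r-1&\text{if }ij\in E,\\ \max(r-1,0)&\text{if }ij\notin E.\end{cases}$$

All weights in $\Phi^2$ are positive. A non-adjacent pair therefore has a nonnegative score, which is positive exactly when some $A$ has $r\ge2$. In that case, shortest $i$–$j$ paths through two such components form a hole. Conversely, deleting $i$ and $j$ from a hole containing them gives a set with $r=2$. This proves part 1.

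For part 2, the formula shows that any pair with a positive score lies on a cycle, hence inside $H$. Every singleton scores 1. The objective of a motif is its size plus the sum of its positive pair scores, and $H$ maximizes both terms. So every solution has $M$ nodes and contains every positive pair. By part 1, each node on a hole belongs to such a pair. ∎

## B. Additional Results

Bui et al. state interaction distribution for connected sets: $I_S(u_T)=0$ whenever $T\in\mathcal C$, $S\subsetneq T$ and $|S|<k$. Even this version cannot be retained above order two.

**Proposition B.1.** *If $k\ge3$ and $G$ is not complete, no linear index satisfies CQ, MG, E and interaction distribution.*

*Proof.* Let $s,t$ be non-adjacent. By Möbius inversion on $\mathcal C$, the model $u_{st}$ agrees on $\mathcal C$ with a combination of the $u_T$ with $T\in\mathcal C$ and $T\supsetneq\{s,t\}$. Linearity, CQ and interaction distribution make $I_s$, $I_t$ and $I_{st}$ vanish on $u_{st}$. Every other set contains a null node and scores zero by MG. The scores sum to 0, whereas E requires 1. ∎
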